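\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,latexsym}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{rmq}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\def\Om{\Omega}
\def\om{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ov}{\mathbf{0}}
\newcommand{\Av}{\mathbf{A}}
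\newcommand{\Bv}{\mathbf{B}}
\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Fv}{\mathbf{F}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Hs}{\mathbf{H}_\infty}
\newcommand{\Kv}{\mathbf{K}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\Uv}{\mathbf{U}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\Cc}{\mathbf{C}_c^\infty}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\ph}{\boldsymbol{\varphi}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\Ps}{\boldsymbol{\Psi}}
\newcommand{\ch}{\boldsymbol{\chi}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
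\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}

\title{\textbf{Control of the Leray-$\alpha$ model through its filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Leray-$\alpha$ model with no-slip walls in a smooth bounded domain of dimension two or three. The control is not a force: it is a source in the filter equation, supported in an arbitrarily small open set. It therefore changes only the transport velocity and does no work. We prove that a continuous curve in the energy space, starting from the initial state $\yv_0$, is a uniform limit of controlled states if and only if it satisfies the energy inequality between any two times. For a given curve and a given accuracy, one control serves for all small $\alpha$. We deduce that the closure of the reachable set at time $T$ is the ball of radius $e^{-\lambda_1T}\|\yv_0\|$ centered at zero, where $\lambda_1$ is the first Stokes eigenvalue. Every interior point of this ball is reached exactly, provided the control is allowed to blow up as $t\to T^-$.
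\end{abstract}

\section{Introduction. The main results}

Throughout the paper, $N=2$ or $N=3$, $\Om\subset\R^N$ is a bounded domain with boundary $\Gamma$ of class $C^\infty$ and outer normal $\nv$, and $\om$ is an arbitrary nonempty open subset of $\Om$. Given $T>0$, we write $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Vector fields and their spaces are printed in boldface.

The Leray-$\alpha$ system \cite{Leray,CHOT} is obtained from the Navier-Stokes equations by transporting the velocity $\yv$ with a filtered field $\zv$. It has two equations, a parabolic one for $\yv$ and an elliptic one for $\zv$. Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved that it is locally null controllable, uniformly in the filter width $\alpha>0$. Their control is either a force in the first equation or a boundary value imposed on both unknowns. Here, we ask what can be achieved by acting on the second equation alone:
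\begin{equation}\label{F}
\left\{
\begin{array}{lll}
\yv_t-\Delta\yv+(\zv\cdot\nabla)\yv+\nabla p=\ov & \hbox{in} & Q,\\
\zv-\alpha^2\Delta\zv+\nabla\pi=\yv+\vv1_\om & \hbox{in} & Q,\\
\nabla\cdot\yv=0,\ \nabla\cdot\zv=0 & \hbox{in} & Q,\\
\yv=\zv=\ov & \hbox{on} & \Sigma,\\
\yv(0)=\yv_0 & \hbox{in} & \Om.
\end{array}
\right.
\end{equation}
The filter is the part of the system that is chosen by the modeller. So we are also asking how far the predictions of the model can be changed by altering the closure in a small region.

We denote by $(\cdot\,,\cdot)$ and $\|\cdot\|$ the scalar product and the norm of $L^2(\Om)$, and we set
\[
\Hv=\{\,\uv\in\Lv^2(\Om):\nabla\cdot\uv=0,\ \uv\cdot\nv|_\Gamma=0\,\},\qquad \Vv=\Hv\cap\Hv^1_0(\Om).
\]
For $\yv_0\in\Hv$ and $\vv\in\Lv^2(\om\times(0,T))$, system \eqref{F} determines a unique {\it state} $\yv$ in the space
\[
\cY:=C^0([0,T];\Hv)\cap L^2(0,T;\Vv).
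\]
Let us call a curve $\Yv\in\cY$ {\it dissipative} if
\begin{equation}\label{EI}
\|\Yv(t)\|^2+2\int_s^t\|\nabla\Yv(t')\|^2\,dt'\le\|\Yv(s)\|^2\qquad\hbox{whenever }0\le s\le t\le T.
\end{equation}
All states satisfy \eqref{EI} with equality, whatever the control is. Our problem is the following:
\begin{quote}\it
Apart from the energy inequality, what restricts the curves that the states of \eqref{F} can follow? In particular, which fields can be reached at time $T$?
\end{quote}

Much is known when the control is a force or a boundary velocity. For the Navier-Stokes equations, see \cite{FGIP} for local exact controllability, \cite{AS} for low mode forcing and \cite{CMS} for global results under slip conditions. Global controllability with no-slip walls has been obtained very recently by Huang, Liu and Zhuo \cite{HLZ} and by Liao, L\"u, Wang and Zhang \cite{LLWZ}. For the Burgers-$\alpha$ system, see \cite{AFS-B,ArFS}. In \cite{HLZ,LLWZ}, the fluid particles are carried into $\om$, where the force corrects their velocity. No such correction is available in \eqref{F}.

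Parabolic-elliptic systems have been controlled through the elliptic equation in \cite{FLM}, with a coupling that persists after linearization. In contrast, when \eqref{F} is linearized at rest, the control has no effect on $\yv$. The problem is bilinear, in the sense of \cite{BMS}.

Finally, it is known that a well chosen transport field, prescribed in the whole domain, can accelerate decay \cite{CKRZ} or help to prevent blow-up \cite{FL}. Controllability by transport has been studied on groups of diffeomorphisms \cite{AC,AK}. Note that incompressible transport can only rearrange a scalar and that, when diffusion is added, the maximum principle and infinitely many entropy inequalities remain. We know of no earlier description of what transport can do to a viscous solenoidal field.

Our first result says that the energy inequality is the only restriction.

\begin{thm}\label{T1}
Let $\alpha>0$ and $\yv_0\in\Hv$. A curve $\Yv$ belongs to the closure in $C^0([0,T];\Hv)$ of the set of states of \eqref{F} if and only if it is dissipative and $\Yv(0)=\yv_0$. In that case, for each $\eps>0$ there is a control $\vv\in\Cc(\om\times(0,T))$ whose state satisfies
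\begin{equation}\label{track}
\max_{0\le t\le T}\|\yv(t)-\Yv(t)\|\le\eps.
\end{equation}
\end{thm}

\begin{rmq}\rm
No smallness is assumed, and $\Yv$ need not solve any equation. It can also be a strong solution to the unforced Navier-Stokes system. Thus, for a fixed $\alpha$, a correction of the filter in $\om$ makes the modelling error as small as desired.
\end{rmq}

To describe the final states, we also admit {\it improper controls}, that is, fields $\vv$ that belong to $\Lv^2(\om\times(0,T'))$ for all $T'<T$. The state is then defined on $[0,T)$, and we say that $\vv$ {\it reaches} $\yv_1$ if $\yv(t)\to\yv_1$ strongly in $\Hv$ as $t\to T^-$. Let $\lambda_1$ be the first eigenvalue of the Stokes operator.

\begin{thm}\label{T2}
Let $\alpha>0$ and $\yv_0\in\Hv\setminus\{\ov\}$, and set $r_T=e^{-\lambda_1T}\|\yv_0\|$.
\begin{itemize}
\item[a)] The closure in $\Hv$ of $\{\,\yv(T):\vv\in\Cc(\om\times(0,T))\,\}$ is the ball $\{\,\yv_1\in\Hv:\|\yv_1\|\le r_T\,\}$.
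\item[b)] Every $\yv_1\in\Hv$ with $\|\yv_1\|<r_T$ is reached by a smooth improper control. Unless $\yv_0$ is an eigenfunction associated to $\lambda_1$, no other field is reached by an improper control.
\item[c)] If $\vv\in\Lv^2(\om\times(0,T))$, then $\yv(T)\in\Vv\setminus\{\ov\}$. Hence, improper controls are needed in b).
\end{itemize}
\end{thm}

In particular, there is no minimal control time, but each nonzero target $\yv_1$ with $\|\yv_1\|<\|\yv_0\|$ has a maximal one.

The proofs follow a classical principle of geometric control: fast controls produce Lie brackets, and these allow one to follow prescribed curves, see \cite{HH}. Three obstacles have to be overcome.
\begin{itemize}
\item We need a rank condition on the spheres of $\Hv$. We will see that, at suitably prepared fields, brackets of length at most three suffice (Proposition~\ref{rank}). This is the main new point, and it is an effect of the pressure.
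\item The information obtained in $\om$ must be propagated to $\Om$. To this end, we use a variant of a unique continuation argument of \cite[Proposition~9]{HLZ}, related to the linearized Calder\'on problem \cite{DKSU}.
\item In a disc or a circular annulus, transport preserves the angular momentum and one direction is missing. It is recovered through friction at the wall.
\end{itemize}

As in \cite{AFS}, we also study the limit $\alpha\to0^+$. If $\Pv$ denotes the Leray projector, the limit system is
\begin{equation}\label{NS}
\left\{
\begin{array}{lll}
\yv_t-\Delta\yv+\big((\yv+\Pv(\vv1_\om))\cdot\nabla\big)\yv+\nabla p=\ov,\quad\nabla\cdot\yv=0 & \hbox{in} & Q,\\
\yv=\ov & \hbox{on} & \Sigma,\\
\yv(0)=\yv_0 & \hbox{in} & \Om.
\end{array}
\right.
\end{equation}

\begin{thm}\label{T3}
Let $\Yv$ be dissipative, $\yv_0=\Yv(0)$, $\eps>0$ and $\alpha_0>0$. There is a finite subset of $\Cc(\om\times(0,T))$ that contains, for each $\alpha\in(0,\alpha_0]$, a control for which \eqref{track} holds. One of its elements, $\vv$, gives \eqref{track} for all sufficiently small $\alpha$. Along a sequence $\alpha\to0^+$, the solutions associated to this $\vv$ satisfy
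\[
\yv_\alpha\to\yv\quad\hbox{and}\quad\zv_\alpha\to\yv+\Pv(\vv1_\om)\quad\hbox{strongly in }\Lv^2(Q),
\]
where $\yv$ is a weak solution to \eqref{NS} with $\|\yv(t)-\Yv(t)\|\le\eps$ for all $t\in[0,T]$.
\end{thm}

Section~\ref{Sec2} collects the basic properties of \eqref{F} and describes the effect of fast controls. The rank condition is established in Section~\ref{Sec3}. Theorems~\ref{T1} and~\ref{T3} are proved in Section~\ref{Sec4} and Theorem~\ref{T2} in Section~\ref{Sec5}. Section~\ref{Sec6} contains comments and open problems.

\section{Preliminaries}\label{Sec2}

\subsection{The Stokes operator and the filter}

For an open set $O\subset\Om$, let $\cV(O)$ be the space of divergence-free fields in $\Cc(O)$. We set $\cV=\cV(\Om)$ and $\Hs=\Hv\cap\mathbf{C}^\infty(\overline\Om)$. Our convention for gradients is $(\nabla\uv)_{ij}=\partial_ju_i$.

The following facts can be found in \cite{Temam}. The space $\cV$ is dense in $\Hv$ and in $\Vv$. The orthogonal projector $\Pv$ onto $\Hv$ has kernel $\nabla H^1(\Om)$ and is bounded in every Sobolev space $\Hv^k(\Om)$, $k\ge0$. The Stokes operator $\Av=-\Pv\Delta$, with domain $D(\Av)=\Vv\cap\Hv^2(\Om)\subset\Lv^\infty(\Om)$, has an orthonormal basis of eigenfunctions, and they belong to $\Hs$.

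For $\alpha\ge0$, the filter is $\Kv_\alpha=(\Id+\alpha^2\Av)^{-1}$. It is a self-adjoint contraction in $\Hv$, $\Vv$ and $D(\Av)$. In each of these spaces, it is strongly continuous with respect to $\alpha\in[0,\infty)$. The transport fields at our disposal are those of
\[
\cZ_\alpha:=\{\,\Kv_\alpha\Pv\vv:\vv\in\Cc(\om)\,\}.
\]
We have $\cV(\om)\subset\cZ_\alpha\subset\Hs$, because $\Wv=\Kv_\alpha\Pv(\Wv-\alpha^2\Delta\Wv)$ for $\Wv\in\cV(\om)$. Moreover,
\begin{equation}\label{analytic}
\hbox{if $\muv\in\Lv^2(\Om)$ vanishes in an open set $O$, then $\Kv_\alpha\Pv\muv$ is analytic in $O$.}
\end{equation}
Indeed, this field is annihilated in $O$ by the elliptic operator $\Delta(1-\alpha^2\Delta)$.

Some fields are not seen by transport. Let $\cT$ be the space of constant fields if $N=3$, and the space of rigid motions $\av+b\xv^\perp$ if $N=2$. Then
\begin{equation}\label{blind}
((\Zv\cdot\nabla)\ch,\uv)=0\qquad\forall\,\Zv\in\Hv,\quad\forall\,\ch\in\Hs,\quad\forall\,\uv\in\cT.
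\end{equation}
To check this, we can assume that $\Zv\in\cV$. The left hand side equals $-(\ch,(\Zv\cdot\nabla)\uv)$, and $(\Zv\cdot\nabla)\uv$ is either zero or $b\Zv^\perp$, which is a gradient in $\R^2$.

We set $\cR=\cT\cap\Hv$. A nonzero element of $\cT$ is tangent to $\Gamma$ only if $N=2$ and $\Gamma$ consists of concentric circles. So $\cR=\{\ov\}$, unless $\Om$ is a disc or a circular annulus. In that case, placing the origin at the center, $\cR=\R\xv^\perp$.

\begin{lemma}\label{dense}
Let $\xv_*\in\Om$ and let $\cP$ be the space of polynomials in $t$ with coefficients in $\cV(\Om\setminus\{\xv_*\})$. Then $\cP$ is dense in $C^0([0,T];\Hv)\cap L^q(0,T;\Vv)$ for $1\le q<\infty$.
\end{lemma}

\begin{proof}
By spectral truncation and the Weierstrass theorem, it is enough to approximate in $\Vv$ any $\ch\in\cV$ by elements of $\cV(\Om\setminus\{\xv_*\})$. Near $\xv_*$, write $\ch={\rm curl}\,\av$, where the smooth potential $\av$ (a scalar if $N=2$) vanishes at $\xv_*$. Let $\vartheta\in C_c^\infty(\R^N)$ be equal to $1$ near the origin. As $r\to0^+$, the fields $\ch-{\rm curl}\,(\vartheta((\xv-\xv_*)/r)\av)$ are bounded in $\Vv$ and converge to $\ch$ in $\Hv$, hence weakly in $\Vv$. The weak and strong closures of a subspace coincide, and the result follows.
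\end{proof}

\subsection{Well-posedness and stability}

\begin{propo}\label{WP}
Let $\alpha>0$, $\yv_0\in\Hv$ and $\vv\in\Lv^2(\om\times(0,T))$. Then \eqref{F} has a unique weak solution with $\yv\in\cY$. It satisfies $\yv_t\in L^2(0,T;\Vv')$, $\zv\in L^2(0,T;\Lv^\infty(\Om))$ and \eqref{EI} with equality.
\end{propo}

\begin{proof}
The argument is that of \cite[Proposition~1]{AFS}. We have $\zv=\Kv_\alpha(\yv+\Pv(\vv1_\om))$, so that $\|\zv\|_\infty\le C_\alpha(\|\yv\|+\|\vv1_\om\|)$. Therefore, the Galerkin approximations are bounded in $\cY$, their time derivatives are bounded in $L^2(0,T;\Vv')$, and we can pass to the limit. Any solution in $\cY$ has $\yv_t\in L^2(0,T;\Vv')$, which gives the energy identity. The difference $\wv$ of two states $\yv$ and $\tilde\yv$ satisfies $\frac{d}{dt}\|\wv\|^2\le C_\alpha\|\nabla\tilde\yv\|\,\|\wv\|^2$, and hence vanishes.
\end{proof}

For $\alpha\ge0$ and $\ps\in D(\Av)$, let us write
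\[
\Fv_\alpha(\ps)=\Av\ps+\Pv((\Kv_\alpha\ps\cdot\nabla)\ps).
\]
The mapping $(\alpha,\ps)\mapsto\Fv_\alpha(\ps)$ is continuous from $[0,\infty)\times D(\Av)$ into $\Hv$.

\begin{lemma}\label{stab}
There is a constant $C_0=C_0(\Om)$ with the following property. Let $\alpha>0$, let $\yv$ be a state whose control vanishes on $(s,t)$ and let $\ps\in C^1([s,t];D(\Av))$. Then
\[
\|\yv(t)-\ps(t)\|\le\Big(\|\yv(s)-\ps(s)\|+\int_s^t\|\ps_t+\Fv_\alpha(\ps)\|\Big)\exp\Big(C_0\int_s^t\|\nabla\ps\|^4\Big).
\]
\end{lemma}

\begin{proof}
For $\wv=\yv-\ps$, we have
\[
\frac12\frac{d}{dt}\|\wv\|^2+\|\nabla\wv\|^2=-((\Kv_\alpha\wv\cdot\nabla)\ps,\wv)-(\ps_t+\Fv_\alpha(\ps),\wv).
\]
In both dimensions, the $\Lv^4$ norms of $\wv$ and $\Kv_\alpha\wv$ are at most $C\|\wv\|^{1/4}\|\nabla\wv\|^{3/4}$. So the first term on the right is at most $\|\nabla\wv\|^2+C_0\|\nabla\ps\|^4\|\wv\|^2$, and Gronwall's Lemma applies.
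\end{proof}

\subsection{Transport groups and fast controls}

To each $\Zv\in\Hs$ we associate the skew-symmetric operator
\[
\Bv_\Zv:\Hs\to\Hs,\qquad\Bv_\Zv\ch=\Pv((\Zv\cdot\nabla)\ch).
\]

\begin{lemma}\label{group}
The closure of $\Bv_\Zv$ in $\Hv$ generates a group of isometries $e^{s\Bv_\Zv}$ and has $\cV$ as a core. This group restricts to a strongly continuous group on $\Hv\cap\Hv^k(\Om)$ for every integer $k\ge0$.
\end{lemma}

\begin{proof}
The flow of $\Zv$ consists of volume-preserving diffeomorphisms of $\overline\Om$. The pull-back of vector fields by this flow is a strongly continuous group on each $\Hv\cap\Hv^k(\Om)$. On $\Hs$, its generator is
\[
\ch\mapsto(\Zv\cdot\nabla)\ch-(\ch\cdot\nabla)\Zv=\Bv_\Zv\ch-\Pv((\ch\cdot\nabla)\Zv).
\]
The dense subspace $\cV$ is invariant under the pull-back group, so it is a core in $\Hv$. The last term above defines a bounded operator on each $\Hv\cap\Hv^k(\Om)$. The bounded perturbation theorem (see \cite{EN}) now gives the groups, with the same core. They are isometric in $\Hv$ by skew-symmetry.
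\end{proof}

Consequently, for $\ch\in\Hs$, the field $e^{s_m\Bv_{\Zv_m}}\cdots e^{s_1\Bv_{\Zv_1}}\ch$ is a smooth function of $(s_1,\dots,s_m)$ with values in any $\Hv^k(\Om)$. Its Taylor series at the origin is found by multiplying the exponential series.

Let $\g_\alpha$ be the linear span of the following operators on $\Hs$, all of them skew-symmetric:
\[
\Bv_{\Zv_1},\qquad[\Bv_{\Zv_1},\Bv_{\Zv_2}],\qquad[\Bv_{\Zv_1},[\Bv_{\Zv_2},\Bv_{\Zv_3}]],\qquad\hbox{with }\Zv_i\in\cZ_\alpha.
\]
By a {\it stirring} we mean a field $\vv(\xv,s)=\sum_{i=1}^m\sigma_i'(s)\vv_i(\xv)$ with $\vv_i\in\Cc(\om)$. Here, the $\sigma_i$ are smooth and nondecreasing, $\sigma_i(0)=0$, $\sigma_i(1)=1$, and the $\sigma_i'$ are supported in successive disjoint compact subintervals of $(0,1)$. Its {\it $\alpha$-propagator} is
\[
\Uv(s)=e^{-\sigma_m(s)\Bv_{\Zv_m}}\cdots e^{-\sigma_1(s)\Bv_{\Zv_1}},\qquad\Zv_i=\Kv_\alpha\Pv\vv_i,\quad s\in[0,1].
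\]

\begin{lemma}\label{brackets}
Let $\alpha\ge0$, let $\cB\in\g_\alpha$ and let $\Ev\subset\Hs$ be a finite dimensional subspace. There exist $C>0$ and, for each $\delta\in(0,1)$, a stirring whose $\alpha$-propagator satisfies
\[
\|\Uv(s)\ch-\ch\|\le C\delta^{1/3}\|\ch\|,\qquad\|\Uv(1)\ch-\ch-\delta\cB\ch\|\le C\delta^{4/3}\|\ch\|
\]
for all $\ch\in\Ev$ and $s\in[0,1]$.
\end{lemma}

\begin{proof}
If $a=\Id+r^j\cB_1+O(r^{j+1})$ and $b=\Id+r^k\cB_2+O(r^{k+1})$ are formal series, then
\[
aba^{-1}b^{-1}=\Id+r^{j+k}[\cB_1,\cB_2]+O(r^{j+k+1}).
\]
Hence, for each bracket $\cB'$ of length $k\le3$, some finite product of factors $e^{\pm r\Bv_{\Zv_i}}$ has the expansion $\Id+r^k\cB'+O(r^{k+1})$. Since $\cZ_\alpha$ is a vector space, $\cB$ is a sum of such brackets. We take $r=\delta^{1/k}$ for each of them and multiply the products. This gives the value $\Uv(1)$ of a propagator with a fixed number of factors, all with parameters of size at most $\delta^{1/3}$. Its expansion in powers of $\delta^{1/6}$ is $\Id+\delta\cB+O(\delta^{4/3})$. Both estimates follow from Taylor's formula, applied to a basis of $\Ev$.
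\end{proof}

The propagators do not preserve the no-slip condition, so a fast stirring creates a boundary layer. Thanks to the energy identity, we do not have to describe it.

\begin{lemma}\label{fast}
Let $\alpha_*\ge0$, let $\vv$ be a stirring with $\alpha_*$-propagator $\Uv$, and let $\av\in\Hv$ and $r,\eta>0$. There exists $\kappa>0$ with the following property. If $0<\tau\le\kappa$, $\alpha>0$, $|\alpha-\alpha_*|\le\kappa$ and $\|\yv_0\|\le r$, the state associated to the control $\tau^{-1}\vv(\xv,t/\tau)$ satisfies
\[
\|\yv(\tau s)-\Uv(s)\av\|\le\|\yv_0-\av\|+\eta\qquad\forall s\in[0,1].
\]
\end{lemma}

\begin{proof}
Consider sequences $\tau_n\to0$, $\alpha_n\to\alpha_*$ and corresponding states $\yv_n$ with $\|\yv_n(0)\|\le r$. The fields $\uv_n(s)=\yv_n(\tau_ns)$ satisfy $\|\uv_n(s)\|\le\|\uv_n(0)\|$ and, for $\ch\in\cV$,
\[
\frac{d}{ds}(\uv_n,\ch)=\big(\uv_n,(\Kv_{\alpha_n}\Pv\vv(s)\cdot\nabla)\ch\big)+\tau_n\big(\uv_n,\Delta\ch+(\Kv_{\alpha_n}\uv_n\cdot\nabla)\ch\big).
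\]
By the Ascoli theorem, along a subsequence, $\uv_n(s)\to\uv(s)$ weakly in $\Hv$, uniformly in $s$. The limit satisfies
\[
\frac{d}{ds}(\uv,\ch)=\sum_i\sigma_i'(s)(\uv,\Bv_{\Zv_i}\ch).
\]
Locally in $s$, at most one term of this sum is present. Since $\cV$ is a core, the identity extends to all $\ch\in\Hs$. It follows that $(\uv(s),\Uv(s)\ch)$ is constant for $\ch\in\Hs$ and, by density, for $\ch=\av$. Therefore, $(\uv_n(s),\Uv(s)\av)-(\uv_n(0),\av)\to0$ uniformly in $s$, and
\[
\|\uv_n(s)-\Uv(s)\av\|^2\le\|\uv_n(0)\|^2-2(\uv_n(s),\Uv(s)\av)+\|\av\|^2=\|\uv_n(0)-\av\|^2+o(1).
\]
So there is no sequence of counterexamples with $\kappa\to0$.
\end{proof}

\section{A rank condition}\label{Sec3}

Let $\Sym$ be the space of real symmetric $N\times N$ matrices with zero trace and set $M=\ev_1\otimes\ev_1-\ev_2\otimes\ev_2$. We say that $\ph\in\Hs$ is {\it prepared} if there are disjoint open balls $D_0,D_1\subset\om$ and a number $m\ne0$ such that
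\[
\ph=\ov\ \hbox{ in }D_0,\qquad\nabla\ph=mM\ \hbox{ in }D_1.
\]
The goal of this section is the following result.

\begin{propo}\label{rank}
Let $\alpha\ge0$ and let $\ph$ be prepared. If $\uv\in\Hv$ and $(\cB\ph,\uv)=0$ for all $\cB\in\g_\alpha$, then $\uv\in\R\ph+\cR$. Consequently, the closure of $\g_\alpha\ph$ contains the orthogonal complement of $\R\ph+\cR$ in $\Hv$.
\end{propo}

We need three lemmas. The first one is elementary.

\begin{lemma}\label{algebra}
\begin{itemize}
\item[a)] Let $\bv$ be a divergence-free distribution in a ball. If $S\nabla\bv$ is symmetric for all $S\in\Sym$, then $\bv$ coincides with an element of $\cT$.
\item[b)] If $G\in\Sym$ commutes with all the elements of $\Sym$, then $G=0$.
\item[c)] If $\cL:\Sym\to\Sym$ is linear and $\cL S$ commutes with $S$ for all $S\in\Sym$, then $\cL$ is a multiple of the identity.
\end{itemize}
\end{lemma}

\begin{proof}
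Let $G$ be a trace-free matrix of numbers or distributions such that $SG$ is symmetric for all $S\in\Sym$. The choice $S=\ev_i\otimes\ev_j+\ev_j\otimes\ev_i$, $i\ne j$, gives $G_{ii}=G_{jj}$, and $G_{jk}=0$ for $k\notin\{i,j\}$. So the diagonal vanishes, and $G=0$ if $N=3$. If $N=2$, the choice $S=M$ shows that $G$ is skew-symmetric. This proves a) and b).

Let us prove c). If $N=2$, commuting elements of $\Sym$ are linearly dependent. So every nonzero $S$ is an eigenvector of $\cL$, which suffices.

If $N=3$, then $\cL$ preserves the trace-free matrices that are diagonal in a given orthonormal basis, because these are spanned by those with simple eigenvalues. For a unit vector $\ev$, the matrix $S_\ev=\ev\otimes\ev-\Id/3$ is diagonal in all the orthonormal bases containing $\ev$. The same is then true for $\cL S_\ev$, whence $\cL S_\ev=c(\ev)S_\ev$. The three matrices $S_\ev$ associated to an orthonormal basis add up to zero and are pairwise independent. Hence, $c$ takes equal values at orthogonal vectors. Any two unit vectors are orthogonal to a third one, so $c$ is constant. Since the $S_\ev$ span $\Sym$, we are done.
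\end{proof}

Let $\ph$ be prepared and let $\Zv\in\cV(D_1)$. In $D_0$, the field $\Bv_\Zv\ph=m\Pv(M\Zv)$ is the gradient of a harmonic function. Thus,
\[
S_\Zv:=\nabla(\Bv_\Zv\ph)|_{D_0}
\]
is a smooth function with values in $\Sym$.

\begin{lemma}\label{onto}
For each $\xv_0\in D_0$, the linear mapping $\Zv\mapsto S_\Zv(\xv_0)$ sends $\cV(D_1)$ onto $\Sym$.
\end{lemma}

\begin{proof}
Let $S\in\Sym$ be orthogonal to the range. Take $\varrho\in C_c^\infty(D_0)$, radial about $\xv_0$, with integral one. By the mean value property,
\[
0=S:S_\Zv(\xv_0)=-(S\nabla\varrho,\Bv_\Zv\ph)=-m\,(M\Pv(S\nabla\varrho),\Zv)\qquad\forall\,\Zv\in\cV(D_1).
\]
Let $\mathcal{E}$ be the fundamental solution of the Laplacian. We have $\Pv(S\nabla\varrho)=S\nabla\varrho-\nabla q$, with $\Delta q=S:\nabla^2\varrho$. So, in $D_1$, $q$ coincides with a function
\[
\tilde q(\xv)=S:\nabla^2\mathcal{E}(\xv-\xv_0)+q_0(\xv),
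\]
where $q_0$ is harmonic in $\Om$. The field $M\nabla\tilde q$ is curl-free in $D_1$, and this gives $\partial_1\partial_2\tilde q=0$ there. By analyticity, the same holds in $\Om\setminus\{\xv_0\}$.

Away from the origin, $\partial_1\partial_2(S:\nabla^2\mathcal{E})$ is homogeneous of degree $-N-2$, and we have just seen that it is bounded near the origin. Hence, as a distribution, it is supported at the origin. Applying $\Delta$ and the Fourier transform, we find that the polynomial $\xi_1\xi_2\,(S\xi\cdot\xi)$ is divisible by $|\xi|^2$. Since $|\xi|^2$ is irreducible over $\R$, it divides $S\xi\cdot\xi$. So $S$ is a multiple of the identity, that is, $S=0$.
\end{proof}

Given $\uv\in\Hv$ and $\Zv\in\Hs$, we define a distribution $\bv_\Zv$ in $\Om$ by
\[
\langle\bv_\Zv,\fv\rangle=-(\uv,(\Zv\cdot\nabla)\Pv\fv)\qquad\forall\,\fv\in\Cc(\Om).
\]
It is divergence-free, it depends linearly on $\uv$ and on $\Zv$, and it equals $\Bv_\Zv\uv$ when $\uv\in\Hs$. The third lemma is a unique continuation property; we will prove it after the proposition.

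\begin{lemma}\label{UC}
Let $\alpha\ge0$, $\uv\in\Hv$ and let $D\subset\om$ be an open ball. Assume that $\uv$ and each of the $\bv_\Zv$, $\Zv\in\cZ_\alpha$, coincide in $D$ with elements of $\cT$. Then $\uv\in\cR$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{rank}]
We will use the following observation twice. Let the $\ch_k$ be finitely many smooth fields and let the $\bv_k$ be distributions in $D_0$. Then
\begin{equation}\label{obs}
\sum_k\langle\bv_k,(\Wv\cdot\nabla)\ch_k\rangle=0\quad\forall\,\Wv\in\cV(D_0)\quad\Longrightarrow\quad\sum_k(\nabla\ch_k)^T\nabla\bv_k\ \hbox{ is symmetric}.
\end{equation}
Indeed, $\sum_k(\nabla\ch_k)^T\bv_k$ is curl-free, and the second derivatives of the $\ch_k$ cancel in its curl.

\smallskip
\textsc{Step 1: brackets of length two.} Let $\Wv\in\cV(D_0)$ and $\Zv\in\cV(D_1)$. Since $\Bv_\Wv\ph=\ov$,
\[
0=([\Bv_\Wv,\Bv_\Zv]\ph,\uv)=((\Wv\cdot\nabla)\Bv_\Zv\ph,\uv).
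\]
By \eqref{obs}, $S_\Zv\nabla\uv$ is symmetric in $D_0$. By Lemma~\ref{onto}, any constant $S\in\Sym$ is locally a combination of finitely many $S_\Zv$ with smooth coefficients. So $S\nabla\uv$ is symmetric and, by Lemma~\ref{algebra}\,a), $\uv$ coincides in $D_0$ with an element of $\cT$. In view of \eqref{blind},
\begin{equation}\label{kill}
(\Bv_\Wv\ch,\uv)=0\qquad\forall\,\Wv\in\cV(D_0),\quad\forall\,\ch\in\Hs.
\end{equation}

\textsc{Step 2: brackets of length three.} Let $\Wv\in\cV(D_0)$ and $\Zv_1,\Zv_2\in\cZ_\alpha$, and write $\Bv_i=\Bv_{\Zv_i}$. We have
\[
[\Bv_1,[\Bv_\Wv,\Bv_2]]=\Bv_1\Bv_\Wv\Bv_2+\Bv_2\Bv_\Wv\Bv_1-\Bv_1\Bv_2\Bv_\Wv-\Bv_\Wv\Bv_2\Bv_1.
\]
Let us apply this operator to $\ph$ and multiply by $\uv$. The third term gives zero because $\Bv_\Wv\ph=\ov$, and so does the fourth by \eqref{kill}. We are left with
\[
\langle\bv_{\Zv_1},(\Wv\cdot\nabla)\Bv_2\ph\rangle+\langle\bv_{\Zv_2},(\Wv\cdot\nabla)\Bv_1\ph\rangle=0.
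\]
By \eqref{obs},
\begin{equation}\label{sym}
(\nabla\Bv_2\ph)^T\nabla\bv_{\Zv_1}+(\nabla\Bv_1\ph)^T\nabla\bv_{\Zv_2}\ \hbox{ is symmetric in }D_0\qquad\forall\,\Zv_1,\Zv_2\in\cZ_\alpha.
\end{equation}

\textsc{Step 3: the component along $\ph$.} If $\Zv\in\cV(D_1)$, then $\bv_\Zv$ annihilates $\cV(D_0)$. So it is the gradient of a harmonic function in $D_0$, and $G_\Zv:=\nabla\bv_\Zv|_{D_0}$ is smooth with values in $\Sym$. For $\Zv_1,\Zv_2\in\cV(D_1)$, property \eqref{sym} reads
\[
[S_{\Zv_2},G_{\Zv_1}]+[S_{\Zv_1},G_{\Zv_2}]=0\quad\hbox{in }D_0.
\]
Fix $\xv\in D_0$. If $S_{\Zv_1}(\xv)=0$, Lemmas~\ref{onto} and~\ref{algebra}\,b) give $G_{\Zv_1}(\xv)=0$. Hence, $G_\Zv(\xv)=\cL S_\Zv(\xv)$ for a linear mapping $\cL:\Sym\to\Sym$ that depends on $\xv$. Taking $\Zv_1=\Zv_2$, we see that Lemma~\ref{algebra}\,c) applies. Therefore,
\[
G_\Zv(\xv)=c(\xv)S_\Zv(\xv)\qquad\forall\,\Zv\in\cV(D_1),\quad\forall\,\xv\in D_0.
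\]
The function $c$ is smooth, by Lemma~\ref{onto}. The rows of $G_\Zv$ and $S_\Zv$ are gradients, so $(S_\Zv)_{ij}\partial_kc=(S_\Zv)_{ik}\partial_jc$. At a point where $\nabla c\ne\ov$, all the $S_\Zv$ would have rank at most one, against Lemma~\ref{onto}. Thus, $c$ is constant.

\smallskip
\textsc{Step 4: conclusion.} By skew-symmetry, $\uv-c\ph$ satisfies the same assumptions as $\uv$. Replacing $\uv$ by this field, we can suppose that $G_\Zv=0$ for all $\Zv\in\cV(D_1)$. We now use \eqref{sym} with $\Zv_1\in\cV(D_1)$ and an arbitrary $\Zv_2\in\cZ_\alpha$. It says that $S_{\Zv_1}\nabla\bv_{\Zv_2}$ is symmetric. As in Step~1, $\bv_{\Zv_2}$ coincides in $D_0$ with an element of $\cT$. Lemma~\ref{UC} then gives $\uv\in\cR$.
\end{proof}

It remains to prove Lemma~\ref{UC}. We test with Kelvin transforms of harmonic exponentials, as is done in \cite[Section~4.2]{HLZ}. We give the whole argument, since here one of the two test fields is filtered and the other is subject to moment conditions.

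\medskip
\begin{proof}[Proof of Lemma~\ref{UC}]
Let $\uv_*\in\cT$ be equal to $\uv$ in $D$ and set $\wv=\uv-\uv_*$. Let $O$ be the connected component of $\Om\setminus{\rm supp}\,\wv$ that contains $D$. We must show that $O=\Om$.

\smallskip
\textsc{Step 1: moving the sources.} For $\vv,\fv\in\Cc(\Om)$, we set
\[
\Lambda(\vv,\fv)=\int_\Om\wv\cdot(\Kv_\alpha\Pv\vv\cdot\nabla)\Pv\fv\,d\xv,
\]
and we extend $\Lambda$ bilinearly to complex fields. We claim that
\begin{equation}\label{Lambda}
\Lambda(\vv,\fv)=0\quad\hbox{for all }\vv,\fv\in\Cc(O)\hbox{ with $\fv$ orthogonal to }\cT.
\end{equation}
First, let $\vv\in\Cc(\om)$ and $\Zv=\Kv_\alpha\Pv\vv$. By \eqref{blind}, $\Lambda(\vv,\fv)=-\langle\bv_\Zv,\fv\rangle$. This vanishes for $\fv\in\cV(O)$, so $\bv_\Zv$ is harmonic in $O$. By analytic continuation from $D$, it coincides with an element of $\cT$ in the whole of $O$. Hence, $\Lambda(\vv,\fv)=0$ for any $\fv$ as in \eqref{Lambda}.

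Now fix such an $\fv$. We have $\Lambda(\vv,\fv)=(\vv,\Kv_\alpha\Pv\muv)$, where $\muv=(\nabla\Pv\fv)^T\wv$ vanishes in $O$. The field $\Kv_\alpha\Pv\muv$ is zero in $D$ and, by \eqref{analytic}, in $O$. This proves \eqref{Lambda}.

Take any point of $O$ as the origin. Let $\rho={\rm dist}(\ov,\Gamma)$ and let $R\in(0,\rho]$ be the largest radius such that the open ball $B_R$ lies in $O$. It is enough to prove that $R=\rho$, for then $O$ is relatively closed in $\Om$. Assume that $R<\rho$ and set
\[
c=\frac12\Big(\frac1R+\frac1\rho\Big),\qquad\hbox{so that}\quad\frac1\rho<c<\frac1R.
\]

\textsc{Step 2: the test fields.} Let $\xi,\theta\in\R^N$ satisfy $\xi\cdot\theta=0$ and $|\theta|=|\xi|$. Write $\zeta=(\xi+i\theta)/2$, $\langle\xi\rangle=1+|\xi|$ and $\Xv=\xv/|\xv|^2$. Since $\zeta\cdot\zeta=0$, the functions
\[
h(\xv)=|\xv|^{2-N}e^{\zeta\cdot\Xv},\qquad h_1(\xv)=h(\xv)-|\xv|^{2-N}(1+\zeta\cdot\Xv)
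\]
are harmonic in $\R^N\setminus\{\ov\}$. At infinity, $h_1=O(|\xv|^{-N})$ and $\nabla h_1=O(|\xv|^{-N-1})$.

Let $\vartheta$ be smooth, equal to $0$ near the origin and to $1$ outside $B_{R/2}$. By Green's formula, $\Delta(\vartheta h_1)\in C_c^\infty(B_R)$ is orthogonal to the affine functions. So there exists $\fv\in\Cc(B_R)$ with $\nabla\cdot\fv=-\Delta(\vartheta h_1)$, and any such $\fv$ has zero integral. If $N=2$, we add a divergence-free test field to get $\int\fv\cdot\xv^\perp\,d\xv=0$. Thus, $\fv$ is orthogonal to $\cT$.

The field $\mv=\fv+\nabla(\vartheta h_1)$ is smooth and divergence-free, and it equals $\nabla h_1$ outside a compact subset of $B_R$. Hence, $\vv:=\fv-\alpha^2\Delta\mv$ belongs to $\Cc(B_R)$. The difference $\mv-\Pv\fv$ is the gradient of a harmonic function with normal derivative $\partial_\nv h_1$ on $\Gamma$. If $\alpha>0$, the difference $\mv-\Kv_\alpha\Pv\vv$ solves the homogeneous filter equations with boundary value $\nabla h_1$. If $\alpha=0$, it equals $\mv-\Pv\fv$.

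By elliptic regularity, both differences are bounded in $\mathbf{C}^1(\overline\Om)$ by $C\|\nabla h_1\|_{\mathbf{C}^3(\Gamma)}$. Since $|\Xv|\le1/\rho$ on $\Gamma$, we get in $\Om\setminus B_R$
\[
|\Kv_\alpha\Pv\vv-\nabla h|+|\nabla\Pv\fv-\nabla^2h|\le C\langle\xi\rangle^4e^{|\xi|/(2\rho)},\qquad
|\nabla h|+|\nabla^2h|\le C\langle\xi\rangle^2e^{|\xi|/(2R)},
\]
with $C$ independent of $\xi$ and $\theta$. The identity $\Lambda(\vv,\overline\fv)=0$ now yields
\begin{equation}\label{small}
\Big|\int_\Om\wv\cdot(\nabla^2\overline h\,\nabla h)\,d\xv\Big|\le C\langle\xi\rangle^8e^{c|\xi|}.
\end{equation}

\textsc{Step 3: averaging.} The Jacobian matrix of $\xv\mapsto\Xv$ is $|\Xv|^2J$, where $J=\Id-2\,\xv\otimes\xv/|\xv|^2$ is symmetric and orthogonal. Therefore,
\[
\nabla^2\overline h\,\nabla h=e^{\xi\cdot\Xv}\Big(\frac14|\Xv|^{2N+2}|\xi|^2J(\xi-i\theta)+\mathbf{p}(\Xv,\xi,\theta)\Big),
\]
where $\mathbf{p}$ is a polynomial of degree at most two in $(\xi,\theta)$, with coefficients analytic in $\Xv\ne\ov$.

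Set $\hat\wv(\Xv)=|\Xv|^{2-2N}J\wv(\xv)$ for $\xv\in\Om$, and $\hat\wv=\ov$ elsewhere. This field is supported in a compact subset of $\{0<|\Xv|\le1/R\}$. Since $\hat\wv\,d\Xv=|\Xv|^2J\wv\,d\xv$ and $\nabla\cdot\wv=0$ in $\Om$, it is divergence-free in $\{|\Xv|>1/\rho\}$.

We multiply the integral in \eqref{small} by $\theta$ and average over the admissible $\theta$, which form a circle if $N=3$ and a pair of points if $N=2$. Odd moments vanish, and the mean of $\theta\otimes\theta$ is $(|\xi|^2\Id-\xi\otimes\xi)/(N-1)$. Up to a nonzero constant factor, the result is $\langle\dv,e^{\xi\cdot\Xv}\rangle$, where
\[
\dv=\Delta(\Delta-\nabla\,{\rm div})(|\Xv|^{2N}\hat\wv)+\sum_{|\beta|\le3}\partial^\beta(a_\beta\hat\wv)
\]
and the matrices $a_\beta$ are analytic in $\Xv\ne\ov$. So the compactly supported distribution $\dv$ satisfies
\begin{equation}\label{laplace}
|\langle\dv,e^{\xi\cdot\Xv}\rangle|\le C\langle\xi\rangle^9e^{c|\xi|}\qquad\forall\,\xi\in\R^N.
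\end{equation}

\textsc{Step 4: conclusion.} Let us check that \eqref{laplace} forces $\dv=\ov$ in $\{|\Xv|>c\}$. Mollify a component of $\dv$ at scale $\eps$ and put $c'=c+2\eps$. For a unit vector $\ev$, let $k(s)$ be the integral of the mollified function over the hyperplane $\Xv\cdot\ev=s$. The function
\[
\lambda\mapsto\int_{c'}^\infty k(s)e^{\lambda(s-c')}\,ds
\]
is entire and of exponential type. It is bounded for ${\rm Re}\,\lambda\le0$ and, by \eqref{laplace}, on the positive real axis. By the Phragm\'en-Lindel\"of and Liouville theorems, it is constant. The constant is zero, as we see by letting $\lambda\to-\infty$. Hence, $k(s)=0$ for $s>c'$.

Helgason's support theorem \cite{Helgason} states that a smooth compactly supported function vanishes outside a closed ball if its integrals over all the hyperplanes that miss the ball are zero. Applying it and letting $\eps\to0^+$, we obtain our assertion.

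In the connected set $\{|\Xv|>c\}$, we have ${\rm div}\,\hat\wv=0$. So the equation $\dv=\ov$ can be written there as a linear system for $\hat\wv$ with analytic coefficients and principal part $|\Xv|^{2N}\Delta^2$. The solutions to such an elliptic system are analytic, see \cite{MN}. Since $\hat\wv$ vanishes for $|\Xv|>1/R$, it vanishes for $|\Xv|>c$. In other words, $\wv=\ov$ in $B_{1/c}$, which contradicts the choice of $R$.
\end{proof}

\section{The trajectories: Theorems \ref{T1} and \ref{T3}}\label{Sec4}

It will be convenient to separate the direction of a curve from its norm. Let $\Ps\in\cY$ satisfy $\Ps(t)\ne\ov$ for all $t$ and let $d\in C^0([0,T])$, with $d(0)=0$. We set
\begin{equation}\label{N}
\cN(\Ps,d)(t)=\|\Ps(0)\|\exp\Big(-d(t)-\int_0^t\frac{\|\nabla\Ps\|^2}{\|\Ps\|^2}\Big)\frac{\Ps(t)}{\|\Ps(t)\|}.
\end{equation}
The mapping $\cN$ is continuous with values in $\cY$. Any nowhere vanishing $\Yv\in\cY$ can be written as $\cN(\Yv,d)$ for a unique $d$.

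Moreover, $\Yv=\cN(\Ps,d)$ is dissipative if and only if $d$ is nondecreasing, and equality holds in \eqref{EI} if $d=0$. Indeed, under either assumption, $\|\Yv\|^2$ is continuous and of bounded variation, and we have the identity between measures
\[
(\|\Yv\|^2)'+2\|\nabla\Yv\|^2=-2\|\Yv\|^2d'.
\]

We begin by replacing $\Yv$ with curves to which Proposition~\ref{rank} can be applied.

\begin{lemma}\label{curves}
Let $\Yv$ be dissipative and nowhere vanishing, and let $\eps>0$. There is a sequence of smooth curves $\ph_n$ on $[0,T]$, each with values in a finite dimensional subspace of $\Hs\cap\Vv$, such that:
\begin{itemize}
\item[a)] $\ph_n(0)\to\Yv(0)$ in $\Hv$, $\max_t\|\ph_n(t)-\Yv(t)\|\le\eps$ and $(\ph_n)$ is bounded in $L^4(0,T;\Vv)$.
\item[b)] All the fields $\ph_n(t)$ are prepared.
\item[c)] The orthogonal projection of $\ph_n'(t)+\Av\ph_n(t)$ on $\R\ph_n(t)+\cR$ tends to zero in $\Hv$, uniformly in $t$.
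\end{itemize}
\end{lemma}

\begin{proof}
Write $\Yv=\cN(\Yv,d)$, fix $\xv_*\in\om$ and let $\cP$ be as in Lemma~\ref{dense}.

\smallskip
\textsc{Step 1: improving the integrability.} Take $\Ps^0\in\cP$ close to $\Yv$ in $\cY$ and set
\[
\Ps(t)=\Ps^0(t)+e^{-t^{1/4}\Av}(\Yv(0)-\Ps^0(0)).
\]
Since $\|\nabla e^{-s\Av}\av\|\le s^{-1/2}\|\av\|$, this curve belongs to $L^4(0,T;\Vv)$ and is as close to $\Yv$ in $\cY$ as we wish. Also, $\Ps(0)=\Yv(0)$. As $d$ is continuous and nondecreasing, it can be uniformly approximated by functions $d_1(t)=\int_0^tb^2$ with $b$ smooth. We fix a nowhere vanishing $\Ps$ and a function $b$ such that $\Yv_1=\cN(\Ps,d_1)$ satisfies $\max_t\|\Yv_1(t)-\Yv(t)\|\le\eps/2$.

\smallskip
\textsc{Step 2: preparing the fields and adding the missing dissipation.} Let $\Ps_n\in\cP$ converge to $\Ps$ in $C^0([0,T];\Hv)\cap L^4(0,T;\Vv)$. We only consider large $n$. For all $t$, $\Ps_n(t)$ vanishes in a ball $O_n\subset\subset\om$ centered at $\xv_*$. Choose three disjoint balls in $O_n$, and use them as follows.
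\begin{itemize}
\item The first one is left untouched.
\item The second one supports a field $\mv_n\in\cV$ such that $\|\nabla\mv_n\|\le1/n$ and $\nabla\mv_n$ is a nonzero constant multiple of $M$ in a smaller ball.
\item The third one supports a field $\wv_n\in\cV$ with $\|\nabla\wv_n\|=1$ and $\|\wv_n\|\le1/n$. By Poincar\'e's inequality, it suffices to take its support small.
\end{itemize}
We set
\[
\tilde\Ps_n=\Ps_n+\mv_n+b\,\|\Ps_n\|\,\wv_n,\qquad\ps_n=\cN(\tilde\Ps_n,0).
\]
Then $\tilde\Ps_n\to\Ps$ in $C^0([0,T];\Hv)$ and, the supports being disjoint,
\[
\|\nabla\tilde\Ps_n\|^2=\|\nabla\Ps_n\|^2+\|\nabla\mv_n\|^2+b^2\|\Ps_n\|^2.
\]
Therefore, $\ps_n\to\Yv_1$ in $C^0([0,T];\Hv)$ and $(\ps_n)$ is bounded in $L^4(0,T;\Vv)$. Each $\ps_n$ is smooth, with values in a finite dimensional subspace of $\cV$. These values are prepared, and the energy equality gives $(\ps_n'+\Av\ps_n,\ps_n)=0$. If $\cR=\{\ov\}$, we take $\ph_n=\ps_n$.

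\smallskip
\textsc{Step 3: discs and annuli.} Assume that $\cR=\R\xv^\perp$ and let $R_0$ be the outer radius of $\Om$. Choose $k\in C_c^\infty(\R)$ with $k(0)=0$ and $2\pi R_0^3\,k'(0)=1$. For large $\ell$, the field
\[
\kv_\ell(\xv)=\ell^{-1}k(\ell(R_0-|\xv|))\,\xv^\perp
\]
belongs to $\Hs\cap\Vv$ and vanishes in $O_n$. It tends to zero in $\Vv$ as $\ell\to\infty$, whereas
\[
(\Av\kv_\ell,\xv^\perp)=-\int_\Gamma\partial_\nv\kv_\ell\cdot\xv^\perp\,d\Gamma=1.
\]
Fix $n$, and set $a=-(\ps_n',\xv^\perp)$ and $\ph=\ps_n+a\kv_\ell$. We have $(\Av\ps_n,\xv^\perp)=0$, because $\ps_n(t)$ has compact support. Hence, as $\ell\to\infty$ and uniformly in $t$,
\[
(\ph'+\Av\ph,\xv^\perp)=a'\,(\kv_\ell,\xv^\perp)\to0,\qquad(\ph'+\Av\ph,\ph)=(\ph',\ph)+\|\nabla\ph\|^2\to0.
\]
The Gram matrix of $\ph(t)$ and $\xv^\perp$ converges uniformly to that of $\ps_n(t)$ and $\xv^\perp$. The latter is continuous in $t$ and invertible, since $\ps_n(t)\in\cV\setminus\{\ov\}$. So the projection in c) tends uniformly to zero as $\ell\to\infty$. It remains to take $\ph_n=\ph$, with $\ell=\ell(n)$ large enough.
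\end{proof}

Both theorems will follow from the next result, in which $\alpha_*=0$ is allowed.

\begin{propo}\label{main}
Let $\Yv$ be dissipative, $\yv_0=\Yv(0)$, $\eps>0$ and $\alpha_*\ge0$. There exist $\vv\in\Cc(\om\times(0,T))$ and $\kappa>0$ such that \eqref{track} holds for all $\alpha>0$ with $|\alpha-\alpha_*|\le\kappa$.
\end{propo}

\begin{proof}
If $\|\yv_0\|\le\eps/2$, the zero control works. Otherwise, let $t_*$ be the last time at which $\|\Yv\|\ge\eps/4$, and replace $\Yv(t)$ by $e^{-(t-t_*)\Av}\Yv(t_*)$ for $t>t_*$. The new curve is dissipative, never vanishes and differs from $\Yv$ by at most $\eps/2$. Since $\eps$ is arbitrary, we can assume that $\Yv$ never vanishes.

\smallskip
\textsc{Step 1: the reference curve and the brackets.} Let $(\ph_n)$ be given by Lemma~\ref{curves} with $\eps/2$ in place of $\eps$. We set
\[
L=\sup_n\ \exp\Big(C_0+C_0\int_0^T\|\nabla\ph_n\|^4\Big),\qquad\eta=\frac{\eps}{2L(2+8T)}.
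\]
Fix $\ph=\ph_n$, with $n$ so large that $\|\ph(0)-\yv_0\|\le\eta$ and the projection in Lemma~\ref{curves}\,c) has norm at most $\eta$. Let $\Gv(t)$ be the projection of $-\Fv_{\alpha_*}(\ph(t))$ on a finite number of Stokes eigenfunctions, chosen so that
\[
\|\Gv(t)+\Fv_{\alpha_*}(\ph(t))\|\le\eta\qquad\forall t\in[0,T].
\]
The curves $\ph$ and $\Gv$ lie in a finite dimensional subspace $\Ev$ of $\Hs\cap\Vv$.

The nonlinear term in $\Fv_{\alpha_*}(\ph)$ is orthogonal to $\ph$ and, by \eqref{blind}, to $\cR$. So the projection of $\ph'-\Gv$ on $\R\ph+\cR$ has norm at most $2\eta$. By Proposition~\ref{rank}, for each $t$ there exists $\cB\in\g_{\alpha_*}$ with
\begin{equation}\label{choice}
\|\ph'(t)-\Gv(t)-\cB\ph(t)\|<3\eta.
\end{equation}
The left hand side is continuous in $t$. Hence, $\cB$ can always be taken from one finite subset of $\g_{\alpha_*}$.

\smallskip
\textsc{Step 2: the time step.} Let $\delta\in(0,1)$ be such that $T/\delta$ is an integer. For $0\le j<T/\delta$, we put
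\[
t_j=j\delta,\qquad\ps_j(t)=\ph(t_j)+(t-t_j)\Gv(t_j),\qquad\av_j=\ps_j(t_{j+1}).
\]
Let $\cB_j$ be an element of our finite set satisfying \eqref{choice} at $t_j$. Let $\vv_j$ be the stirring provided by Lemma~\ref{brackets} for $\cB_j$, $\Ev$ and $\delta$, and let $\Uv_j$ be its $\alpha_*$-propagator. Uniformly in $j$,
\[
\Uv_j(1)\av_j=\ph(t_j)+\delta\big(\Gv(t_j)+\cB_j\ph(t_j)\big)+O(\delta^{4/3}).
\]
We can thus fix $\delta$ and $\kappa$ so small that, for all $j$, all $t\in[t_j,t_{j+1}]$, all $s\in[0,1]$ and all $\alpha>0$ with $|\alpha-\alpha_*|\le\kappa$,
\begin{gather}
\|\Uv_j(1)\av_j-\ph(t_{j+1})\|\le4\eta\delta,\label{e1}\\
\|\ps_j(t)-\ph(t)\|\le\eta,\qquad\|\Uv_j(s)\av_j-\ph(t)\|\le\eta,\label{e2}\\
\|\ps_j'(t)+\Fv_\alpha(\ps_j(t))\|\le2\eta.\label{e3}
\end{gather}
We can also require that the numbers $L_j=\exp(C_0\int_{t_j}^{t_{j+1}}\|\nabla\ps_j\|^4)\ge1$ satisfy $\prod_jL_j\le L$.

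\smallskip
\textsc{Step 3: the control.} We decrease $\kappa$ so that Lemma~\ref{fast} holds for each of the finitely many pairs $(\vv_j,\av_j)$, with $r=\|\yv_0\|$ and with $\eta\delta$ in place of $\eta$. Then we fix $\tau\in(0,\min(\kappa,\delta))$ with $\tau\max_t\|\Gv(t)\|\le\eta\delta$. The control is
\[
\vv(\xv,t_{j+1}-\tau+\tau s)=\tau^{-1}\vv_j(\xv,s)\quad\hbox{for }s\in[0,1],\qquad\vv=\ov\quad\hbox{at all other times}.
\]
Let $\alpha>0$ satisfy $|\alpha-\alpha_*|\le\kappa$, let $\yv$ be the state and set $e_j=\|\yv(t_j)-\ph(t_j)\|$. By Lemma~\ref{stab} and \eqref{e3},
\begin{equation}\label{free}
\|\yv(t)-\ps_j(t)\|\le L_j(e_j+2\eta\delta)\qquad\forall t\in[t_j,t_{j+1}-\tau].
\end{equation}
We have $\|\ps_j(t_{j+1}-\tau)-\av_j\|\le\eta\delta$, and $\|\yv\|\le\|\yv_0\|$ at all times. So Lemma~\ref{fast} gives
\begin{equation}\label{stir}
\|\yv(t_{j+1}-\tau+\tau s)-\Uv_j(s)\av_j\|\le L_j(e_j+4\eta\delta)\qquad\forall s\in[0,1].
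\end{equation}
Together with \eqref{e1}, this yields $e_{j+1}\le L_j(e_j+8\eta\delta)$. Since $e_0\le\eta$, an induction shows that the right hand sides of \eqref{free} and \eqref{stir} never exceed $L(1+8T)\eta$. By \eqref{e2},
\[
\max_t\|\yv(t)-\ph(t)\|\le L(2+8T)\eta=\eps/2,
\]
and \eqref{track} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Sufficiency is Proposition~\ref{main} with $\alpha_*=\alpha$. Conversely, the states are bounded in $L^2(0,T;\Vv)$. If a sequence of them converges in $C^0([0,T];\Hv)$, it also converges weakly in that space, and \eqref{EI} passes to the limit by lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Proposition~\ref{main} attaches an open interval and a control to each $\alpha_*\in[0,\alpha_0]$. We extract a finite subcover that includes the interval attached to $\alpha_*=0$. This proves the first two assertions.

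For the corresponding $\vv$, the $\yv_\alpha$ are bounded in $\cY$ and the $\zv_\alpha=\Kv_\alpha(\yv_\alpha+\Pv(\vv1_\om))$ are bounded in $L^\infty(0,T;\Hv)$. Since $D(\Av)\subset\Lv^\infty(\Om)$, the $(\yv_\alpha)_t$ are bounded in $L^2(0,T;D(\Av)')$. By the Aubin-Lions and Ascoli theorems, along a sequence, $\yv_\alpha\to\yv$ in $\Lv^2(Q)$ and $\yv_\alpha(t)\to\yv(t)$ weakly in $\Hv$ for every $t$. The contractions $\Kv_\alpha$ converge strongly to $\Id$, so $\zv_\alpha\to\yv+\Pv(\vv1_\om)$ in $\Lv^2(Q)$. We can then pass to the limit in the weak formulation with test fields in $\cV$, and in \eqref{track}.
\end{proof}

\section{The final states: Theorem \ref{T2}}\label{Sec5}

\begin{proof}[Proof of Theorem~\ref{T2}]

\smallskip
\textsc{Step 1: the restrictions.} For any control, improper or not,
\[
\frac{d}{dt}\big(e^{2\lambda_1t}\|\yv\|^2\big)=-2e^{2\lambda_1t}\big(\|\nabla\yv\|^2-\lambda_1\|\yv\|^2\big)\le0.
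\]
So a reached field has norm at most $r_T$. If its norm is $r_T$, then $\yv(t)$ lies in the first eigenspace for almost every $t$ and, by continuity, so does $\yv_0$.

For c), we use the backward uniqueness argument of Bardos and Tartar \cite{BT}. Take a small $t_0>0$ with $\yv(t_0)\in\Vv\setminus\{\ov\}$. Since $\zv\in L^2(0,T;\Lv^\infty(\Om))$, the usual estimate obtained by multiplying by $\Av\yv$ gives
\[
\yv\in C^0([t_0,T];\Vv)\cap L^2(t_0,T;D(\Av)),\qquad\yv_t\in L^2(t_0,T;\Hv).
\]
As long as $\yv\ne\ov$, the quotient $q=\|\nabla\yv\|^2/\|\yv\|^2$ satisfies
\[
\frac12\|\yv\|^2q'=-\|\Av\yv-q\yv\|^2-(\Av\yv-q\yv,(\zv\cdot\nabla)\yv)\le\frac14\|\zv\|_\infty^2\,\|\yv\|^2q.
\]
Hence, $q$ remains bounded. Since $(\log\|\yv\|)'=-q$, the state cannot vanish in $[t_0,T]$.

\smallskip
\textsc{Step 2: a dissipative curve from $\yv_0$ to $\yv_1$.} Assume first that $0<\|\yv_1\|<r_T$. We construct a nowhere vanishing $\Ps\in\cY$ as follows. For a small $\tau$, we take $\Ps(t)=e^{-t\Av}\yv_0$ on $[0,\tau]$ and $\Ps(t)=e^{-(T-t)\Av}\yv_1$ on $[T-\tau,T]$. In between, $\Ps$ goes to a first eigenfunction along a polygonal line in $\Vv\setminus\{\ov\}$, rests there, and goes to $e^{-\tau\Av}\yv_1$ along another such line.

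If $\tau$ is small and the two lines are then travelled fast enough, the integral $I=\int_0^T\|\nabla\Ps\|^2/\|\Ps\|^2$ is as close to $\lambda_1T$ as we wish. So we can assume that
\[
\mu:=\frac1T\Big(\log\frac{\|\yv_0\|}{\|\yv_1\|}-I\Big)>0.
\]
With $d(t)=\mu t$, the curve $\Yv=\cN(\Ps,d)$ is dissipative and joins $\yv_0$ to $\yv_1$. In view of Theorem~\ref{T1} and Step~1, this proves a).

If $\yv_1=\ov$, we define $\Yv$ on $[0,T)$ by \eqref{N}, with $\Ps(t)=e^{-t\Av}\yv_0$ and $d(t)=t/(T-t)$. In both cases, $\Yv$ does not vanish on $[0,T)$, $d$ is strictly increasing and $\Yv(t)\to\yv_1$ as $t\to T^-$.

\smallskip
\textsc{Step 3: reaching $\yv_1$ exactly.} For $n\ge0$, let $t_n=(1-2^{-n})T$ and $I_n=[t_n,t_{n+1}]$. We claim that there exists $\eps_n\in(0,2^{-n})$ with the following property: any $\av\in\Hv$ with $\|\av-\Yv(t_n)\|\le\eps_n$ is joined to $\Yv(t_{n+1})$ by a dissipative curve on $I_n$ that stays within $2^{-n}$ of $\Yv$.

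Indeed, let $\cN_n$ be the mapping \eqref{N} on $I_n$ and put $d_n=d-d(t_n)$, so that $\Yv=\cN_n(\Yv,d_n)$. Set
\[
\Ps_\av(t)=\Yv(t)+\frac{t_{n+1}-t}{t_{n+1}-t_n}\,e^{-(t-t_n)\Av}(\av-\Yv(t_n)).
\]
As $\av\to\Yv(t_n)$, we have $\Ps_\av\to\Yv$ in $C^0(I_n;\Hv)\cap L^2(I_n;\Vv)$. Since $d_n(t_{n+1})>0$, there is a unique number $c_\av$ such that $\cN_n(\Ps_\av,c_\av d_n)$ ends at $\Yv(t_{n+1})$, and $c_\av\to1$. This curve starts at $\av$, is dissipative when $c_\av\ge0$ and converges uniformly to $\Yv$. The claim follows.

We now define the control by induction. If $\|\yv(t_n)-\Yv(t_n)\|\le\eps_n$, which is true for $n=0$, we apply Theorem~\ref{T1} on $I_n$ to the curve that starts at $\av=\yv(t_n)$, with accuracy $\eps_{n+1}$. We get a control in $\Cc(\om\times(t_n,t_{n+1}))$ such that
\[
\|\yv(t_{n+1})-\Yv(t_{n+1})\|\le\eps_{n+1},\qquad\max_{t\in I_n}\|\yv(t)-\Yv(t)\|\le2^{1-n}.
\]
Together, these controls form a smooth improper control, and $\yv(t)\to\yv_1$ as $t\to T^-$. This proves b).
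\end{proof}

\section{Additional comments and questions}\label{Sec6}

\subsection{The role of the pressure}

Theorems~\ref{T1} and~\ref{T2} are false for the Burgers-$\alpha$ system of \cite{AFS-B} with a control in the filter. There, the maximum principle keeps nonnegative data nonnegative, whatever the transport velocity is.

The difference has a geometric explanation. In Arnold's description of incompressible flow \cite{Arnold}, the equation $\uv_s+\Bv_\Zv\uv=\ov$ is that of parallel transport on the group of volume-preserving diffeomorphisms. The curvature measures the gap between $[\Bv_\Wv,\Bv_\Zv]$ and the operator associated to the Lie bracket of $\Wv$ and $\Zv$. In Step~1 of the proof of Proposition~\ref{rank}, these two fields have disjoint supports. So the commutator used there is pure curvature, and it would vanish without the projector $\Pv$.

By \eqref{blind}, the space $\cR$ cannot be removed from Proposition~\ref{rank}, even if longer brackets are admitted.

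\subsection{Boundary control of the filter}

In \cite{AFS}, the boundary control acts simultaneously on $\yv$ and $\zv$. The boundary version of our problem is to take $\vv=\ov$, keep $\yv=\ov$ on $\Sigma$ and prescribe $\zv$ on a part of $\Gamma$. The energy identity still holds for smooth controls. However, compactly supported transport fields are no longer available, and Section~\ref{Sec3} does not apply. We do not know whether Theorem~\ref{T1} remains true.

\subsection{The cost of the controls}

Theorem~\ref{T3} bounds the controls independently of $\alpha\in(0,\alpha_0]$, but only for fixed $\Yv$ and $\eps$. Since Proposition~\ref{rank} is proved by duality, we have no estimate in terms of $\eps$. It would be interesting to find one, and to determine how fast an improper control must grow in order to bring the fluid to rest.

\begin{thebibliography}{99}

\bibitem{AC} A.~A. Agrachev and M.~Caponigro, {\it Controllability on the group of diffeomorphisms}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 26 (2009), 2503--2509.

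\bibitem{AK} A.~Agrachev and B.~Kazandjian, {\it Approximate controllability on the group of volume-preserving diffeomorphisms}, arXiv:2601.16939.

\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, {\it Navier-Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech., 7 (2005), 108--152.

\bibitem{AFS-B} F.~D. Araruna, E.~Fern\'andez-Cara and D.~A. Souza, {\it On the control of the Burgers-alpha model}, Adv. Differential Equations, 18 (2013); arXiv:2402.06301.

\bibitem{AFS} F.~D. Araruna, E.~Fern\'andez-Cara and D.~A. Souza, {\it Uniform local null control of the Leray-$\alpha$ model}, ESAIM Control Optim. Calc. Var., 20 (2014), 1181--1202; arXiv:2402.06307.

\bibitem{ArFS} R.~K.~C. Ara\'ujo, E.~Fern\'andez-Cara and D.~A. Souza, {\it On the uniform controllability for a family of non-viscous and viscous Burgers-$\alpha$ systems}, ESAIM Control Optim. Calc. Var., 27 (2021), article 78.

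\bibitem{Arnold} V.~I. Arnold, {\it Sur la g\'eom\'etrie diff\'erentielle des groupes de Lie de dimension infinie et ses applications \`a l'hydrodynamique des fluides parfaits}, Ann. Inst. Fourier, 16 (1966), 319--361.

\bibitem{BMS} J.~M. Ball, J.~E. Marsden and M.~Slemrod, {\it Controllability for distributed bilinear systems}, SIAM J. Control Optim., 20 (1982), 575--597.

\bibitem{BT} C.~Bardos and L.~Tartar, {\it Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines}, Arch. Rational Mech. Anal., 50 (1973), 10--25.

\bibitem{CHOT} A.~Cheskidov, D.~D. Holm, E.~Olson and E.~S. Titi, {\it On a Leray-$\alpha$ model of turbulence}, Proc. R. Soc. A, 461 (2005), 629--649.

\bibitem{CKRZ} P.~Constantin, A.~Kiselev, L.~Ryzhik and A.~Zlato\v{s}, {\it Diffusion and mixing in fluid flow}, Ann. of Math., 168 (2008), 643--674.

\bibitem{CMS} J.-M. Coron, F.~Marbach and F.~Sueur, {\it Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions}, J. Eur. Math. Soc., 22 (2020), 1625--1673.

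\bibitem{DKSU} D.~Dos Santos Ferreira, C.~E. Kenig, J.~Sj\"ostrand and G.~Uhlmann, {\it On the linearized local Calder\'on problem}, Math. Res. Lett., 16 (2009), 955--970.

\bibitem{EN} K.-J. Engel and R.~Nagel, {\it One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.

\bibitem{FGIP} E.~Fern\'andez-Cara, S.~Guerrero, O.~Yu. Imanuvilov and J.-P. Puel, {\it Local exact controllability of the Navier-Stokes system}, J. Math. Pures Appl., 83 (2004), 1501--1542.

\bibitem{FLM} E.~Fern\'andez-Cara, J.~L\'imaco and S.~B. de Menezes, {\it Null controllability for a parabolic-elliptic coupled system}, Bull. Braz. Math. Soc., 44 (2013), 285--308.

\bibitem{FL} F.~Flandoli and D.~Luo, {\it High mode transport noise improves vorticity blow-up control in 3D Navier-Stokes equations}, Probab. Theory Related Fields, 180 (2021), 309--363.

\bibitem{HH} G.~W. Haynes and H.~Hermes, {\it Nonlinear controllability via Lie theory}, SIAM J. Control, 8 (1970), 450--460.

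\bibitem{Helgason} S.~Helgason, {\it The Radon Transform}, 2nd ed., Birkh\"auser, 1999.

\bibitem{HLZ} F.~Huang, Z.~Liu and Y.~Zhuo, {\it Global controllability of the Navier-Stokes equations with no-slip walls}, arXiv:2612.21185.

\bibitem{Leray} J.~Leray, {\it Sur le mouvement d'un liquide visqueux emplissant l'espace}, Acta Math., 63 (1934), 193--248.

\bibitem{LLWZ} J.~Liao, Q.~L\"u, Y.~Wang and P.~Zhang, {\it Small time global controllability of Navier-Stokes equations}, arXiv:2612.24492.

\bibitem{MN} C.~B. Morrey and L.~Nirenberg, {\it On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math., 10 (1957), 271--290.

\bibitem{Temam} R.~Temam, {\it Navier-Stokes Equations. Theory and Numerical Analysis}, North-Holland, 1977.

\end{thebibliography}

\end{document}
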